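# Muon with a Custom Gradient Estimator Is Diagonally Preconditioned SGD in Disguise

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenbauer, Moro, Lew and Howard showed that, under SGD or Adam, a custom weight gradient estimator can be traded for the straight-through estimator (STE) at a second-order cost per step. We ask what such an estimator imitates when the optimizer is Muon, which orthogonalizes its updates. The answer is the STE paired with a *different optimizer*. We consider a wide layer with low-rank gradients, over any period in which weights move little relative to a quantization bin. We prove that the quantized weights follow momentum SGD with a positive diagonal preconditioner, which sees only the magnitudes of the momentum entries. The effective learning rate is explicit and can be negative. The latent weights learn nothing to leading order, so all progress is stored in the rounding error. The result holds simultaneously for all adaptively chosen gradients, includes the feature-learning scaling, and applies even to the ordinary clipped STE.

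## 1 Introduction

**Gradient estimators appear to be interchangeable.** Quantization-aware training (QAT) multiplies the gradient of each latent weight $w$ by a surrogate derivative $\hat Q'(w)$. Schoenbauer et al. [1] observed that this factor can be removed. Under SGD it is absorbed by a re-initialization map $M$ and a learning rate factor, and under Adam it approximately cancels. Both arguments treat one weight at a time.

**Muon treats a whole matrix at a time.** Muon [2] flattens the singular values of its momentum matrix. An entrywise factor can turn a matrix of rank one into a matrix of full rank, and flattening then magnifies all the new directions. Is a custom estimator still an STE in disguise? If so, what is it disguising?

**Our contributions are:**

1. A formula for the motion of the quantized weights under Muon with a non-constant estimator. It matches the STE with a diagonally preconditioned SGD step (Theorem 5.1 and Corollary 5.3).
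2. A description of the preconditioner. When the rows and columns of the momentum have equal norms, it is a scalar and the method is normalized momentum SGD (Theorem 5.2).
3. An example in which no re-initialization and no learning rate lets Muon with the STE reproduce this motion (Corollary 5.4).

**Value for practitioners:** With Muon, the choice of estimator can decide which algorithm the quantized model runs. Masking even a small fixed fraction of clipped weights is enough in the wide limit.

## 2 Background and Related Work

**Quantizers and estimators.** Let $Q$ be a uniform quantizer that jumps by $\Delta$ at each point of a finite set $\mathcal B$ of *boundary points*. Write $h=\hat Q'$. The STE [3] is $h\equiv1$. The piecewise linear (PWL) estimator, or clipped STE, takes $h$ to be the indicator of an interval [4]. Other choices use tanh-shaped surrogates [5] or decay outside the representable range [6].

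**Counting boundary crossings.** Eamaz [7] describes wide three-layer quantized networks under gradient descent by counting crossings, uniformly along adaptive training paths. The crossing density $\rho_Q$ below also appears there. In that setting, a mask equal to one near the boundary points drops out of the limit. Under Muon, the same mask will determine the leading term.

**Muon under additive noise.** Xie [8] and Chen et al. [9, Proposition 3.1] show that the *expected* Muon update is approximately a scaled gradient when additive Gaussian noise dominates. This linear response is the closest earlier idea to ours. We assume no gradient noise, and the latent update is negligible in our limit. Our effect comes from the correlation between the mask and the distance to a boundary. It can have either sign, and we establish it along individual training runs.

**Experiments on optimizers in QAT.** Vlassis et al. [10] report that optimizer rankings in full precision need not carry over to QAT. Their pretraining runs lie outside our assumptions, and we do not claim to explain them.

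## 3 Muon Terminology for QAT

**Norms.** We study an $n\times n$ layer $x\mapsto Q(W)x/\sqrt n$. The functions $Q$ and $h$ act entrywise, $\odot$ is the entrywise product, and $e=(i,j)$ indexes entries. Put

$$\langle A,B\rangle=\frac1{n^2}\sum_eA_eB_e,\qquad \|A\|=\langle A,A\rangle^{1/2},\qquad \|A\|_\square=\max_{a,b\in\{\pm1\}^n}\langle ab^\top,A\rangle .$$

The last is a version of the cut norm. Adding $A$ to the layer's matrix changes the preactivations of any $x\in[-1,1]^n$ by at most $\sqrt n\|A\|_\square$ on average. Also, $\|A\|_\square$ is at most each of $\operatorname{avg}_e|A_e|$ and $\|A\|_{\rm op}/n$.

**Orthogonalization.** Let $\mathcal U(A)=\sqrt n\,\phi(A/\sqrt n)$, where $\phi$ acts on singular values. We fix an odd function $\phi$ such that

$$0<\phi'(x)=\int e^{\mathrm iux}\chi(u)\,du,\qquad \int(1+|u|)\,|\chi(u)|\,du<\infty. \tag{1}$$

Our model of Muon is $\phi_\lambda(x)=x/\sqrt{x^2+\lambda^2}$, with any damping $\lambda>0$. More generally, (1) holds for $x(x^2+\lambda^2)^{-\gamma}$ with $0<\gamma\le1/2$. Its derivative is a positive combination of functions $(1+x^2/\lambda^2)^{-a}$, which are characteristic functions of differences of Gamma variables. The Riemann–Lebesgue lemma shows that (1) forces $\phi(x)=o(x)$ at infinity.

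**The update rule.** Given gradients $G^{(t)}$ with respect to the quantized weights, a momentum $\beta\in[0,1)$, and $B^{(-1)}=0$, the update is

$$B^{(t)}=\beta B^{(t-1)}+h(W^{(t)})\odot G^{(t)},\qquad W^{(t+1)}=W^{(t)}-\eta\,\mathcal U\big(B^{(t)}/\|B^{(t)}\|\big), \tag{2}$$

with $0/0=0$. The unmasked momentum and its normalization are

$$\bar G^{(t)}=\sum_{s\le t}\beta^{t-s}G^{(s)},\qquad g^{(t)}=\bar G^{(t)}/\|\bar G^{(t)}\|.$$

We train for $T$ steps and put $\tau=T\eta$.

## 4 Intuition

**The Census story.** A crowd stands on a tiled floor and is told to walk east. The announcement is loudest near the edges of the tiles. A rule forbids the crowd from drifting as a whole, so people who hear it louder than average step east and the others step west. A census then records which tile each person occupies. Only people near an edge have changed tiles, and they were the ones walking east. The census reports a migration, although the crowd's center has not moved.

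**The census is the quantizer.** Let $H=h(W)$ have mean $\bar h$, and split

$$H\odot G=\bar h\,G+(H-\bar h)\odot G.$$

The first term has a few very large singular values, which Muon suppresses. This is the rule against drifting. The second term is a random matrix of full rank, and each entry of its orthogonalization responds linearly to the corresponding input entry. A weight at $w$ therefore moves, on average, in proportion to $-(h(w)-\bar h)G_e$. The quantizer reads this velocity only at boundary points.

## 5 Main Results

### 5.1 Definitions and Notation

**Definitions of $\alpha$ and $K$.** The initial weights are independent with density $\rho$. The estimator takes a common value $h_b$ at all boundary points, as continuous cyclical estimators and the PWL estimator do. For $w\sim\rho$, set

$$\bar h=\mathbb Eh(w),\quad \sigma^2=\mathbb Eh(w)^2,\quad v=\frac{\operatorname{sd}h(w)}{\sigma},\quad \alpha=\frac{h_b-\bar h}{\sigma},\quad \rho_Q=\Delta\sum_{b\in\mathcal B}\rho(b).$$

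We assume $v>0$, which excludes the STE. Let $k_e(A)=\partial\,\mathcal U(A)_e/\partial A_e$, and let $\Gamma$ have independent standard Gaussian entries. Define

$$K(g)_e=\mathbb E\,k_e(v\,\Gamma\odot g),\qquad \Psi(g)=K(g)\odot g.$$

**The two models.**

| Model | $\hat Q$-net | $STE$-net |
|---|---|---|
| Estimator | $h$ | $1$ |
| Update | Muon, Equation (2) | $W^{(t+1)}=W^{(t)}-\alpha\eta\,\Psi(g^{(t)})$ |
| Initial weights | $W^{(0)}$ | $W^{(0)}$ |

**Admissible gradients.** Fix $\Lambda\ge1$. A sequence of at most $T$ gradients is *admissible* if every $G^{(s)}$ has rank at most $r$ and entries in $[-\Lambda,\Lambda]$, and every $\|\bar G^{(s)}\|\ge1/\Lambda$. Both models are invariant under a common positive rescaling of the gradients.

Limits are taken as $n\to\infty$. The parameters $\eta,T,r$ may depend on $n$, while $Q,h,\rho,\phi,\beta,\Lambda$ are fixed. "With high probability" means with probability tending to one.

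### 5.2 Theorem Statements

**Theorem 5.1.** *Assume the following.*

- **5.1.1** *The law $\rho$ is a Lipschitz image of a standard Gaussian. Its density is bounded and is Lipschitz near $\mathcal B$, and $\rho_Q>0$.* **(Standard initialization)**
- **5.1.2** *Either (a) $h$ is bounded and Lipschitz, or (b) $T$ is bounded and $h$ is piecewise constant with finitely many jumps, none in $\mathcal B$.* **(Continuous or clipped estimator)**
- **5.1.3** *$\tau\to0$ and $r\log n=o(n\eta^{3/2})$.* **(Small displacement, low rank)**

*Then there is a sequence $\epsilon_n\to0$ with the following property. With high probability over $W^{(0)}$, for every $t\le T$ and every admissible $G^{(0)},\dots,G^{(t-1)}$, both models satisfy*

$$\Big\|Q(W^{(t)})-Q(W^{(0)})+\rho_Q\,\alpha\,\eta\sum_{s<t}K(g^{(s)})\odot g^{(s)}\Big\|_\square\le\epsilon_n\tau . \tag{3}$$

*The latent weights of $\hat Q$-net satisfy $\|W^{(t)}-W^{(0)}\|_\square\le\tau\,\phi(\sqrt n)/\sqrt n=o(\tau)$.*

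The proof is in Appendices B and C. The next theorem, proved in Appendix A, identifies the optimizer in (3).

**Theorem 5.2.** *Let $\|g\|=1$ and $\max_e|g_e|\le R$, with $R$ fixed.*

1. *$K(g)$ depends only on the absolute values of the entries of $g$, and*
$$\tfrac12\min_{|x|\le2R}\phi'(x)\le K(g)_e\le\max\phi'.$$
2. *$\Psi$ is Lipschitz in $\|\cdot\|$, with a constant independent of $n$.*
3. *If every row and column of $g$ has mean square one, then $\|\Psi(g)-\kappa g\|\to0$. Here $\kappa=v^{-2}\int x\phi(x)\,d\mu_v(x)$, and $\mu_v$ is the semicircle law of variance $v^2$. For $\phi=\phi_\lambda$,*

$$\lim_{\lambda\to0}\alpha\kappa=\frac8{3\pi}\cdot\frac{h_b-\bar h}{\operatorname{sd}h(w)}. \tag{4}$$

Because (3) holds for all admissible sequences at once, each model may generate its own gradients.

**Corollary 5.3.** *Assume 5.1.1–5.1.3 with $T$ fixed. Let each model use $G^{(t)}=F_t(Q(W^{(t)}))$, where the values of $F_t$ have rank at most $r$ and entries bounded by $\Lambda$. Suppose that $\|A-A'\|_\square=o(\eta)$ implies $\|F_t(A)-F_t(A')\|=o(1)$. Suppose also that, with high probability, $STE$-net has $\|\bar G^{(t)}\|\ge2/\Lambda$ for all $t<T$. Then*

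$$\max_{t\le T}\ \eta^{-1}\big\|Q(W^{(t)}_{\hat Q})-Q(W^{(t)}_{STE})\big\|_\square\to0\quad\text{in probability.}$$

The change of optimizer cannot be avoided.

**Corollary 5.4.** *Assume 5.1.1–5.1.3 with $r=2$, $\phi=\phi_\lambda$, $\alpha>0$ and $n$ even. Let the gradient be the constant matrix $\left(\begin{smallmatrix}2&2\\1&2\end{smallmatrix}\right)\otimes\mathbf 1\mathbf 1^\top$. With high probability, $\hat Q$-net lowers the average quantized weight in each of the four blocks by at least $c\tau$, for a constant $c>0$. For large $n$, Muon with the STE leaves some block in which no quantized weight ever decreases, whatever its initialization and learning rate.*

Both corollaries are proved in Appendix D.

### 5.3 On the Assumptions and Implications of Theorems 5.1 and 5.2

**Common choices are covered.** Assumption 5.1.1 allows normal and uniform initializations. The estimator may vanish or be negative. If the layer is applied once per example, $r$ can be taken to be the batch size.

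**Small displacement includes feature learning.** Preactivations move by order one when $Q(W)$ moves by order $n^{-1/2}$ in cut norm. The choice $\eta\asymp n^{-1/2}$, with any fixed number of steps, is therefore the feature-learning scaling of Yang and Hu [11]. It satisfies 5.1.3 whenever $r=o(n^{1/4}/\log n)$.

**The main term is large.** In Corollary 5.4 the quantized weights move by order $\tau$ in cut norm, and the latent weights by at most $\tau/\sqrt n$. The quantized layer thus exceeds Muon's bound on the operator norm of the update by a factor of order $\sqrt n$.

**What is not proved.** The results are asymptotic and concern a fixed quantizer without weight decay. They allow any fixed damping, but do not cover the discontinuous polar factor or a number of Newton–Schulz steps held fixed as $n$ grows. They do not describe runs in which typical weights traverse whole bins. Some such restriction is necessary, since $Q$ is bounded while the main term of (3) can grow linearly.

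## 6 Worked Examples

These examples are calculations; we ran no experiments.

**An arbitrarily small ripple.** Let $h(w)=1+a\cos(2\pi(w-b)/\Delta)$, with $b\in\mathcal B$ and $0<|a|<1$. Initialize uniformly over a whole number of periods. Under SGD, the learning rate factor of [1] is $\sqrt{1-a^2}$, so a small ripple has little effect. Under Muon, (4) equals

$$\operatorname{sign}(a)\,\frac{8\sqrt2}{3\pi}\approx\pm1.20,$$

however small $a$ is. For $a<0$, a strictly positive estimator close to the STE makes the quantized weights perform gradient *ascent*.

**The clipped STE.** If each initial weight is clipped with probability $q$, then (4) equals $\frac8{3\pi}\sqrt{q/(1-q)}$. For $q=1\%$ this is about $0.085$.

**A network that learns only through rounding.** Let $y(x)=n^{-1}\sum_ia_i\tanh z_i$, where $z=Q(W)x/\sqrt n$, $a_i=\pm1$ and $x\in[-1,1]^n$. Train $W$ with squared loss, bounded labels, fixed $r$ and $T$, and $\eta=\eta_0/\sqrt n$. After rescaling, the gradient is

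$$G=\frac1r\sum_{m=1}^r(y(x_m)-y_m^*)\,\big(a\odot\tanh'(z(x_m))\big)\,x_m^\top .$$

A cut-norm change of $o(\eta)$ moves the preactivations by $o(1)$ on average, and hence changes $G$ by $o(1)$. Corollary 5.3 therefore applies as long as the momentum stays away from zero. The two models make asymptotically identical predictions on every input. Meanwhile, $\hat Q$-net evaluated at its *latent* weights keeps its initial predictions up to $o(1)$.

## 7 Implications

**For practitioners.** The effect is avoided by giving Muon the unmasked gradient. If an estimator is wanted, it can multiply the update after orthogonalization. The rule then has the entrywise form analyzed in [1].

**For researchers.** A bound on the operator norm of a latent update says little about the quantized layer when the update is correlated with positions inside the bins. The behavior after weights have crossed whole bins remains open.

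## Appendix A: Proof of Theorem 5.2

Throughout the appendices, $C$ and $c$ are positive constants independent of $n$.

**Derivatives of $\mathcal U$.** Put $\mathbf A=n^{-1/2}\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Since $\phi$ is odd, $\mathcal U(A)/\sqrt n$ is the upper right block of $\phi(\mathbf A)$. By (1) and Duhamel's formula,

$$D\phi(\mathbf A)[\mathbf E]=\int\!\!\int_0^1P\,\mathbf E\,P'\,ds\,\chi(u)\,du,\qquad P=e^{\mathrm isu\mathbf A},\quad P'=e^{\mathrm i(1-s)u\mathbf A}. \tag{5}$$

For $e=(i,j)$, let $j'=n+j$, and let $\mathbf E$ have ones at $(i,j')$ and $(j',i)$ and zeros elsewhere. This gives

$$k_e(A)=\int\!\!\int_0^1\big(P_{ii}P'_{j'j'}+P_{ij'}P'_{ij'}\big)\,ds\,\chi(u)\,du. \tag{6}$$

The matrices $P,P'$ are unitary. From (5), and from one further differentiation,

$$\|\mathcal U(A)-\mathcal U(A')\|\le C\|A-A'\|,\qquad |k_e|\le C,\qquad |\partial k_e/\partial A_e|\le Cn^{-1/2}. \tag{7}$$

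Since $\|A\|_{\rm op}\le n\|A\|$, we also have

$$\|\mathcal U(A)\|_\square\le\phi(\sqrt n\|A\|)/\sqrt n. \tag{8}$$

The next lemma uses the standard resolvent method for matrices with a variance profile; see [12].

**Lemma A.1.** *Let $H$ have independent entries distributed as $h(w)$. Let $g$ be deterministic, with bounded entries and rank $o(n)$. Then $A=H\odot g/\sigma$ satisfies $\operatorname{avg}_e\mathbb E|k_e(A)-K(g)_e|\to0$.*

*Proof.* Put $A^0=(H-\bar h)\odot g/\sigma$ and $A^1=v\Gamma\odot g$, with $\Gamma$ independent of $H$. Both have independent centered entries with variances $v^2g_e^2$ and bounded fourth moments. Let $V_{ij}=O(1/n)$ be the common entry variances of $\mathbf A^0$ and $\mathbf A^1$.

Let $\mathcal R$ be the resolvent of either matrix at a fixed nonreal $z$. Schur's formula gives $-1/\mathcal R_{ii}=z+y^\top\mathcal R^{[i]}y$. Here $y$ is column $i$ without its diagonal entry, and $\mathcal R^{[i]}$ is the resolvent of the minor, which is independent of $y$. The quadratic form has conditional variance $O(1/n)$. Moreover, $\mathcal R^{[i]}$ differs from the corresponding block of $\mathcal R$ by a rank-one matrix of bounded norm. Hence

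$$-1/\mathcal R_{ii}=z+\sum_jV_{ij}\mathcal R_{jj}+O_{L^1}(n^{-1/2}). \tag{9}$$

Subtract the two versions of (9), and use $|\mathcal R_{ii}|\le1/|\operatorname{Im}z|$. The quantity $d=\max_i\mathbb E|\mathcal R^0_{ii}-\mathcal R^1_{ii}|$ satisfies
$$d\le C|\operatorname{Im}z|^{-2}d+O(n^{-1/2}).$$
So $d\to0$ when $|\operatorname{Im}z|$ is large.

Replacing $A^0$ by $A$ changes the resolvent by a matrix of bounded norm and rank $o(n)$, and thus of trace norm $o(n)$. Therefore

$$\operatorname{avg}_i\mathbb E\,|f(\mathbf A)_{ii}-f(\mathbf A^1)_{ii}|\to0 \tag{10}$$

for $f(x)=1/(x-z)$ with $|\operatorname{Im}z|$ large. These functions span a dense subspace of $C_0(\mathbb R)$, because a measure annihilating them has zero Stieltjes transform by analyticity. The diagonal entries of $\mathbf A^2$ and $(\mathbf A^1)^2$ have bounded means. So (10) extends to all bounded continuous $f$, including $e^{\mathrm iux}$.

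By unitarity and Cauchy–Schwarz, the second product in (6) has average absolute value $O(1/n)$. Dominated convergence now gives $\operatorname{avg}_e\mathbb E|k_e(A)-k_e(A^1)|\to0$. Jensen's inequality in $\Gamma$ finishes the proof. ∎

*Proof of Theorem 5.2.* (1) The law of $\Gamma\odot g$ depends only on the $|g_e|$. Let $(x_a,u_a)$ be the eigenpairs of $\mathbf A^1$. In this basis, (5) gives

$$k_e(A^1)=\sum_{a,b}\tfrac12(u_a^\top\mathbf Eu_b)^2\int_0^1\phi'(sx_a+(1-s)x_b)\,ds .$$

The coefficients sum to one, which proves the upper bound. After averaging over $\Gamma$, they define a probability law for $(x_a,x_b)$. Each coordinate has second moment
$$\tfrac12\mathbb E\big[((\mathbf A^1)^2)_{ii}+((\mathbf A^1)^2)_{j'j'}\big]\le R^2,$$
since $v\le1$. Both coordinates therefore lie in $[-2R,2R]$ with probability at least $1/2$, which proves the lower bound.

(2) Gaussian integration by parts gives $\Psi(g)=v^{-1}\mathbb E[\Gamma\odot\mathcal U(v\Gamma\odot g)]$. Apply Cauchy–Schwarz in each entry, and then (7).

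(3) Now $\sum_jV_{ij}=v^2$ for every $i$. The Stieltjes transform of $\mu_v$ solves (9) with no error term. Comparing $\mathcal R^1_{ii}$ with it exactly as above shows that $K(g)_e$ converges, in average absolute value, to

$$\iint\frac{\phi(x)-\phi(y)}{x-y}\,d\mu_v(x)\,d\mu_v(y)=\kappa .$$

The equality uses $\mathrm{p.v.}\!\int(x-y)^{-1}d\mu_v(y)=x/(2v^2)$ on the support. Since $K$ and $g$ are bounded, $\|\Psi(g)-\kappa g\|\to0$. Finally, $\int|x|\,d\mu_v=8v/(3\pi)$ gives (4). ∎

## Appendix B: Separating the Mask from the Crossings

The initial weights determine both the mask and which entries can cross a boundary. We separate these roles by redrawing the weights near $\mathcal B$.

**The coupling.** In case 5.1.2(a), put $\omega=\tau^{3/8}$. In case (b), fix a small $\omega>0$ such that, within $4\omega$ of $\mathcal B$, we have $h=h_b$ and $\rho$ is Lipschitz. In both cases, for large $n$,

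$$\tau=o(\omega^2),\qquad \omega^4\ge\tau^{3/2},\qquad \tau\omega\ge\tau^{3/2}.$$

Let $\psi(w)=\operatorname{clip}(2-\operatorname{dist}(w,\mathcal B)/\omega,\,0,\,1)$ and $p=\int\psi\rho\asymp\omega$. Draw $W'$ with independent entries of density $\rho$. Independently for each $e$, with probability $\psi(W'_e)$ draw $W_e$ afresh from $\psi\rho/p$, and otherwise set $W_e=W'_e$.

Then $W_e$ has density $(1-\psi)\rho+\psi\rho=\rho$, so we may take $W^{(0)}=W$. Put

$$H=h(W'),\qquad \Xi=\psi(W')/p.$$

We have $\mathbb E\Xi_e=1$ and $0\le\Xi_e\le C/\omega$. With high probability, $\operatorname{avg}\Xi\le2$ and at most $C\omega n^2$ entries of $\Xi$ are nonzero.

**Nets.** Compare gradient sequences of equal length by $\max_s\|G^{(s)}-G'^{(s)}\|$. On admissible sequences, each $g^{(s)}$ is $C$-Lipschitz, has bounded entries, and has rank at most $rT=o(n)$.

Each gradient is a product of an $n\times r$ and an $r\times n$ matrix with entries at most $\sqrt{\Lambda n}$ in absolute value. Discretizing these factors shows that, for $\delta\le1/n$, the admissible sequences contain a $\delta$-net $\mathcal N_\delta$ with $\log|\mathcal N_\delta|\le CTnr\log(1/\delta)$. By 5.1.3,

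$$\log\big(4^nT|\mathcal N_{1/n}|\big)=o(n^2\tau^{3/2}). \tag{11}$$

**Lemma B.1 (Crossings).** *Fix $\epsilon\in(0,1)$, and condition on a $W'$ with $\operatorname{avg}\Xi\le2$. Let $X$ be determined by $W'$, with $\|X\|\le C\tau$. For large $n$, outside an event of conditional probability at most $6\cdot4^ne^{-c_\epsilon n^2\tau\omega}$, every $X^*$ with $\|X^*-X\|\le(\epsilon\tau)^{3/2}$ satisfies*

$$\|Q(W-X^*)-Q(W)+\rho_Q\,\Xi\odot X\|_\square\le C\epsilon\tau ,$$

*where $C$ does not depend on $\epsilon$.*

*Proof.* Put $J_e(x)=Q(W_e-x)-Q(W_e)$. We claim that

$$\mathbb E[J_e(x)\mid W']=-\rho_Q\Xi_ex+O(x^2/\omega^2),\qquad \mathbb E[J_e(x)^2\mid W']\le C|x|/\omega. \tag{12}$$

For $|x|\ge\omega$, this follows from the boundedness of $Q$. Suppose $|x|<\omega$. An entry that was not redrawn is farther than $\omega$ from $\mathcal B$ and cannot cross. A redrawn entry has density $(\rho(b)+O(|x|))/p$ within $|x|$ of each $b\in\mathcal B$. Integrating over the crossing intervals proves (12).

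Let $Y$ be any of the matrices $X$, $X+\epsilon\tau$ and $X-\epsilon\tau$, with entrywise shifts. The variables $J_e(Y_e)$ are conditionally independent and bounded, with total variance at most $Cn^2\tau/\omega$. For each $S=ab^\top$, Bernstein's inequality [13] bounds the probability that $\langle S,J(Y)\rangle$ deviates from its mean by more than $\epsilon\tau$ by $2e^{-c_\epsilon n^2\tau\omega}$. Take a union bound over $S$ and $Y$. Since $\tau^2/\omega^2=o(\tau)$, we obtain

$$\|J(Y)+\rho_Q\Xi\odot Y\|_\square\le2\epsilon\tau\quad\text{for all three }Y. \tag{13}$$

By Chebyshev's inequality, $|X^*_e-X_e|>\epsilon\tau$ for at most a fraction $\epsilon\tau$ of the entries. At every other entry, monotonicity places both $J_e(X_e^*)$ and $J_e(X_e)$ between $J_e(X_e+\epsilon\tau)$ and $J_e(X_e-\epsilon\tau)$. Testing (13) against the all-ones matrix shows that the average length of these intervals is at most $C\epsilon\tau$. Thus $\operatorname{avg}|J(X^*)-J(X)|\le C\epsilon\tau$, and (13) with $Y=X$ completes the proof. ∎

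**Lemma B.2 (Velocity near the boundaries).** *Fix $\epsilon>0$. With high probability, every normalized momentum $g$ of every admissible sequence satisfies*

$$\big|\,\|H\odot g\|-\sigma\big|\le C\tau^{9/16}, \tag{14}$$

$$\|\Xi\odot\mathcal U(H\odot g/\sigma)-\alpha\Psi(g)\|_\square\le\epsilon,\qquad \|\Xi\odot\Psi(g)-\Psi(g)\|_\square\le\epsilon. \tag{15}$$

*Proof.* The left sides are $C/\omega$-Lipschitz in $g$, and that of (14) is $C$-Lipschitz. It therefore suffices to treat $\mathcal N_{1/n}$. By (11), we need only a failure probability $Ce^{-cn^2\tau^{3/2}}$ for each fixed $g$ and $S=ab^\top$. For (14), Hoeffding's inequality applied to $\|H\odot g\|^2$ gives the stronger bound $2e^{-cn^2\tau^{9/8}}$.

*The mean in (15).* Let $A=H\odot g/\sigma$. Fix $e$, and obtain $A^*$ by replacing $A_e$ with an independent copy. By (7),

$$\mathcal U(A)_e=\mathcal U(A^*)_e+(A_e-A_e^*)\,k_e(A^*)+O(n^{-1/2}).$$

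The matrix $A^*$ has the law of $A$ and is independent of $\Xi_e$. Also $\mathbb E[\Xi_eH_e]=h_b+o(1)$, so $\mathbb E[\Xi_e(A_e-A_e^*)]=\alpha g_e+o(1)$. Since $A_e-A_e^*$ is bounded,

$$\mathbb E[\Xi_e\,\mathcal U(A)_e]=\mathbb E\,\mathcal U(A)_e+\alpha K(g)_eg_e+O\big(\mathbb E|k_e(A)-K(g)_e|\big)+o(1).$$

The first term has cut norm $o(1)$ by (8). The error has average $o(1)$ by Lemma A.1. This is uniform in $g$, because that lemma holds along every sequence of choices. Hence $\mathbb E[\Xi\odot\mathcal U(A)]=\alpha\Psi(g)+o(1)$ in cut norm.

*Concentration.* Suppose first that $h$ is Lipschitz. By (7), $\langle S,\Xi\odot\mathcal U(A)\rangle$ is a $C\omega^{-2}$-Lipschitz function of $W'$ in $\|\cdot\|$. By 5.1.1, it is a $C/(n\omega^2)$-Lipschitz function of $n^2$ standard Gaussians in the Euclidean norm. An $L$-Lipschitz function of standard Gaussians deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2L^2}$ [13]. This gives failure probability $2e^{-c\epsilon^2n^2\omega^4}$, as required.

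In case (b), $\Xi$ is bounded. Modify $h$ within distance $\theta$ of its jumps to make it Lipschitz. This changes $H$ by at most $C\sqrt\theta$ in $\|\cdot\|$, both in mean and with high probability. The statistic and its mean then change by at most $C\sqrt\theta$, uniformly in $g$ and $S$. A small fixed $\theta$ reduces the claim to the Lipschitz case.

The second bound in (15) follows from the same concentration argument and $\mathbb E\Xi_e=1$. ∎

## Appendix C: Proof of Theorem 5.1

The bound on the latent weights follows from (8). It suffices to prove (3) with $C\epsilon$ in place of $\epsilon_n$, for each fixed $\epsilon$. We work on the high-probability events of Appendix B.

**$STE$-net.** Its displacement $\alpha\eta\sum_{s<t}\Psi(g^{(s)})$ is a $C\tau$-Lipschitz function of the gradient sequence. Apply Lemma B.1 to its values on $\mathcal N_{1/n}$, using (11) for the union bound. The second estimate in (15) then gives (3).

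**$\hat Q$-net: freezing the mask.** Define the true and frozen displacements

$$X^{*(t)}=W-W^{(t)},\qquad \tilde X^{(t)}=\eta\sum_{s<t}\mathcal U(H\odot g^{(s)}/\sigma).$$

Both have norm at most $C\tau$ by (7). Put $D=\max_{s<t}\|h(W^{(s)})-H\|$. Then $\|B^{(s)}-H\odot\bar G^{(s)}\|\le CD$, while $\|H\odot\bar G^{(s)}\|\ge c$ by (14). Normalizing, and using (7) and (14), gives

$$\|X^{*(t)}-\tilde X^{(t)}\|\le C\tau\,(D+\tau^{9/16}). \tag{16}$$

By the first estimate in (15), it remains to show that

$$\|Q(W^{(t)})-Q(W)+\rho_Q\,\Xi\odot\tilde X^{(t)}\|_\square\le C\epsilon\tau \tag{17}$$

for all admissible sequences.

**Case (a).** The matrices $h(W)$ and $H$ differ in a fraction at most $C\omega$ of their entries, and there by at most $C\omega$. Also $\|h(W^{(s)})-h(W)\|\le C\tau$. Hence $D\le C\omega^{3/2}=C\tau^{9/16}$, and the right side of (16) is $o(\tau^{3/2})$.

Apply Lemma B.1 to the frozen displacements of all sequences in $\mathcal N_{1/n}$. These are determined by $W'$, and (11) permits the union bound. Passing to the nearest net point changes $\tilde X^{(t)}$ by at most $C\tau/n=o(\tau^{3/2})$. It changes $\Xi\odot\tilde X^{(t)}$ by at most $C\tau/(n\omega)=o(\tau)$. This proves (17).

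**Case (b).** Now $h(W)=H$. The mask changes too much for the preceding argument, so we count its possible histories.

*Step 1: changes are sparse.* A mask entry can change only if the weight starts within $\tau^{2/3}$ of a jump of $h$, or moves by more than $\tau^{2/3}$. With high probability, a fraction $O(\tau^{2/3})$ of the entries is of the first kind. By Chebyshev's inequality, the same holds for the second kind.

Call a mask history *sparse* if each of its masks takes values in the range of $h$ and differs from $H$ in at most $C\tau^{2/3}n^2$ entries. Every true history is sparse, so $D\le C\tau^{1/3}$. As $T$ is bounded, there are at most $\exp(C\tau^{2/3}n^2\log n)$ sparse histories.

*Step 2: few entries are ambiguous.* Put $\delta=n^{-1/\sqrt\tau}$ and $\mathcal N=\mathcal N_{\delta/n^2}$. By 5.1.3,

$$\log|\mathcal N|\le Cnr\,\tau^{-1/2}\log n=o(n^2\tau).$$

Consider a pair consisting of a sequence in $\mathcal N$ and a sparse history. Using these gradients and masks in (2) defines displacements $X^{(s)}$ of norm at most $C\tau$. Each $X^{(s)}$ uses only the masks before step $s$. Call $e$ *ambiguous at step $s$* if $W'_e-X^{(s)}_e$ is within $\delta$ of a jump of $h$.

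Condition on $H$. The collection of pairs is then fixed, and the $W'_e$ are independent with bounded densities. For one pair and one step, the probability of at least $m=\lceil\tau^{9/8}n^2\rceil$ ambiguous entries is at most

$$(Cn^2\delta)^m\le\exp\big(-\tfrac12\tau^{5/8}n^2\log n\big).$$

Since $5/8<2/3$, a union bound applies. With high probability, every pair has fewer than $m$ ambiguous entries at every step.

*Step 3: a short list contains every run.* Pair a true mask history with the net point nearest to its gradient sequence. The momentum norms are bounded below, by (14) and $D\to0$. Hence $\|X^{*(s)}-X^{(s)}\|\le C\delta/n^2$, and each entry of this difference is smaller than $\delta$. It follows that

$$h(W^{(s)}_e)=h(W'_e-X^{(s)}_e)\quad\text{unless $e$ is ambiguous or }|X^{(s)}_e|\ge\omega. \tag{18}$$

Indeed, if $\psi(W'_e)=0$ then $W_e=W'_e$. Otherwise both sides of (18) equal $h_b$.

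List all pairs whose masks obey rule (18). This list is determined by $W'$. At step $s$, the exceptional entries are determined by $W'$, the net point and the earlier masks. They number at most $m+C\tau^2n^2=o(\tau n^2)$. The list therefore has $\exp(o(\tau n^2))$ members.

Because $\omega$ is constant, Lemma B.1 applies to all listed displacements at once. This gives (17) with $X^{(t)}$ in place of $\tilde X^{(t)}$. By (16), these matrices differ by $o(\tau)$ in $\|\cdot\|$. Since $\Xi$ is bounded, (17) follows. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 5.3.* The models agree at step $0$. Suppose that their quantized weights differ by $o(\eta)$ in cut norm, in probability, through step $t<T$. Their gradients through that step then differ by $o(1)$. So both sequences are admissible with high probability, and their normalized momenta differ by $o(1)$.

Apply (3) to each model with its own sequence, and subtract. Theorem 5.2(2) gives the claim at step $t+1$. ∎

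*Proof of Corollary 5.4.* Here $g^{(s)}=g$ is constant, and its entries are bounded below by a positive constant. By Theorem 5.2(1), so are those of $\Psi(g)$. A block average is at most four times the cut norm in absolute value, so (3) proves the first claim.

With the STE, every Muon step is $-\eta\,\mathcal U(g)$. The two nonzero singular values of $g/\sqrt n$ have order $\sqrt n$, so $\phi_\lambda$ sends them to $1+o(1)$. The polar factor of $\left(\begin{smallmatrix}2&2\\1&2\end{smallmatrix}\right)$ is

$$O=\frac1{\sqrt{17}}\begin{pmatrix}4&1\\-1&4\end{pmatrix},\qquad\text{since}\qquad O^\top\begin{pmatrix}2&2\\1&2\end{pmatrix}=\frac1{\sqrt{17}}\begin{pmatrix}7&6\\6&10\end{pmatrix}\succ0 .$$

Thus $\mathcal U(g)=2n^{-1/2}(O+o(1))\otimes\mathbf 1\mathbf 1^\top$, which has blocks of both signs. For any learning rate and initialization, the latent weights in some block never decrease. Since $Q$ is nondecreasing, neither do their quantized values. ∎
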